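# The deletion threshold for reconstructing a common prefix

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every deletion trace comes from its own source string, and that the sources are only promised to share their first $n$ bits. We ask how many traces are needed to recover those bits. For a known deletion probability $q=n^{-\kappa}$, the answer changes abruptly at $\kappa=1/4$. If $1/4<\kappa\le1$, then $n^{1-\kappa+o(1)}$ traces are necessary and sufficient, with polynomial-time decoding. If $0<\kappa<1/4$, every algorithm needs $\exp(n^{(1-4\kappa)/9-o(1)})$ traces, and this exponent is optimal for $1/5<\kappa<1/4$. The lower bound holds for independent sources of a common known length, even if 99% of their probability lies on one string. When all sources coincide, polynomially many traces are known to suffice for every $\kappa>0$.

## 1 Introduction

The deletion channel erases each bit of a string independently with probability $q$ and closes the gaps. Its output is called a trace. Many reconstruction algorithms find the unknown string from left to right, treating the bits beyond the current position as a nuisance. Does it matter that those later bits are the same in every trace?

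The question is suggested by an asymmetry in the decoder of [14]. Theorem 2.2 there separates the trace statistics of a string from those of every positive moment functional fixing a wrong prefix. In particular, it separates the string from every distribution on wrong completions. For $q\le n^{-\kappa}$ the separation is inverse polynomial. Thus the wrong hypothesis may have a random continuation, while the true one must be a single string. We study what happens when both continuations may vary.

### 1.1 The threshold and its exponent

An algorithm is given $n$, $q$, and a sequence of traces. Each trace comes from a finite binary source string, which an adversary may choose after seeing the earlier traces. All sources begin with the same unknown $n$ bits. Let $\mathcal N(n,q)$ be the least number of traces from which some algorithm recovers these bits with probability at least $2/3$, for every prefix and every adversary. Put $p=1-q$. Logarithms are natural.

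**Theorem 1.1 (Recovering a common prefix).** *There are absolute constants $c,C>0$ such that the following hold for all sufficiently large $n$ and all $0<q<1$.*

*(a) If $q\le n^{-1/4}(\log n)^{-5}$, then*
$$cqn\le\mathcal N(n,q)\le C\big(qn\log^2n+\log^{15}n\big).$$
*The decoder uses a number of arithmetic operations and biased coin tosses polynomial in $n$ and the total length of the traces.*

*(b) For every $q$,*
$$\mathcal N(n,q)\ge\exp\big(c(q^4n)^{1/9}-C\log n\big).$$

*(c) If $q\le n^{-1/5}(\log n)^{-5}$, then*
$$\mathcal N(n,q)\le\exp\big(C(1+(q^4n)^{1/9})\log^2n\big).$$

As $q$ crosses $n^{-1/4}$, the cost therefore jumps from roughly $n^{3/4}$ traces to a stretched exponential. We do not determine the exponent for $q>n^{-1/5}$, and we claim no running time in (c).

Part (b) needs very little variation among the sources.

**Theorem 1.2 (Nearly identical trace laws).** *Let $n\ge2$, $0<q<1$ and $0<\varepsilon\le1/2$. There are a word $u$ of length $n-1$ and distributions $\mu_0,\mu_1$ on $\{0,1\}^{10n}$ with the following properties. Every string in the support of $\mu_b$ begins with $ub$. Each $\mu_b$ gives probability at least $1-\varepsilon$ to a single string. The two trace distributions are within total variation distance*
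$$Cn\exp\big(-c(\varepsilon^2q^4n)^{1/9}\big),$$
*where $c,C>0$ are absolute.*

For $q=n^{-\kappa}$ with $\kappa<1/4$, the polynomial separation of [14] thus fails when the true string is mixed with 1% of other strings, even though they agree with it through the bit being tested. Allowing statistics of higher order does not help.

### 1.2 History and relation to earlier work

Batu, Kannan, Khanna, and McGregor introduced the single-source problem and solved it for $q\le n^{-1/2-\varepsilon}$ [2]. Chen, De, Lee, Servedio, and Sinha gave a polynomial-time algorithm for $q\le n^{-1/3-\varepsilon}$ [7]. Part (a) goes past the latter range while also allowing adversarial suffixes.

For fixed $q$, successive upper bounds appear in [12, 9, 13, 5]. Burudgunte, Valiant, and Wang proved a quasipolynomial sample bound [3]. The decoder of [14] runs in quasipolynomial time, and in polynomial time when $q\le n^{-\kappa}$. The lower bounds of Holden and Lyons [11] and Chase [4] are polynomial. The superpolynomial bound of [15] requires $q^3\log n\to\infty$. Stretched-exponential bounds hold for restricted methods, including trace means [9, 13] and local statistical queries [6]. Theorem 1.2 places no restriction on the algorithm.

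Peres and Zhai [16] and Rubinstein [20] recover a prefix of one long string from shifted traces. Rubinstein also tolerates a stretched-exponentially small fraction of false samples. Varying sources occur in population recovery [1] and in the recovery of strings of probabilities, where Rivkin, Valiant, and Valiant proved a stretched-exponential lower bound [18]. Those problems ask for the source distribution. We ask only for initial bits on which all sources agree, and we know of no earlier treatment of this question.

Several ingredients come from these works. The invisible deletion of a block $01$ underlies [11, 4]. Periodic regions receive separate treatment in [7], and greedy alignment is used in [16]. Our unbiased subword statistics are versions of those in [8, 5]. The aperiodic pattern comes from Robson [19] and Chase [5]. The extrapolations in Sections 3.2 and 6.1 have counterparts in noisy population recovery [10, 17]. Pairing features at a long distance follows [3, 14].

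### 1.3 Proof strategy and additional ingredients

Two scales explain the threshold. Deletions can be undone in expectation, at bounded cost, on a window of length $1/q$. The trace of an alternating word of length $n$ leaves the input position uncertain by about $q\sqrt n$, because deleted blocks $01$ cannot be seen. The scales meet at $q=n^{-1/4}$.

Above the threshold, we imitate the alternating word by a signed combination of words that break the alternation at one prescribed position. A geometric series absorbs the negative coefficients and produces two probability distributions.

Below the threshold, we show that no known prefix without long constant runs is substantially harder to align than the alternating word. Long runs can be crossed by a signed statistic. Once a trace is aligned, a decreasing weight on the occurrences of one aperiodic pattern determines the next bit.

For part (c), only the last long alternating factor of the prefix needs further work. We compare the break at its left end with a bounded feature that detects the break at its right end. Positivity and analytic continuation then give a lower bound on the separation, with the same exponent $1/9$.

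Section 2 fixes notation. Section 3 proves Theorem 1.2. Sections 4 and 5 construct the polynomial tests. Section 6 treats long alternating factors and proves Theorem 1.1.

## 2 Signed measures and unbiased statistics

Write $u*$ for the set of finite words beginning with $u$. Constants $c,C>0$ are absolute and may change between occurrences.

### 2.1 The channel

Finitely supported signed measures on words form an algebra under concatenation. We identify a word with its point mass. The $\ell^1$ norm $\|\cdot\|$ is submultiplicative, and the channel $\operatorname{Del}$ is an algebra homomorphism of norm one. For a polynomial, $\|\cdot\|$ denotes the sum of the absolute coefficients.

We can always prepend a known word to the sources by prepending a simulated trace of that word. Mark every integer position independently as deleted or retained. Let $R(j)$ count the retained positions in $[1,j]$, and let $D(I)$ count the deleted positions in an interval $I$.

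Our statistics are sums over increasing tuples of trace ranks. To compute their expectations, group the terms by the input positions supplying those ranks. Each such position contributes a factor $p$, and different gaps are independent. If each trace symbol $b$ in a gap carries a scalar or matrix weight $B_b$, then the gap has expected weight
$$\prod_{t\text{ in the gap}}(qI+pB_{x_t}).\tag{2.1}$$
The weight $-q/p$ makes this product vanish unless the input gap is empty. For a word $\pi$ of length $r$, define
$$E_i^\pi(y)=p^{-r}\sum_{i=i_1<\dots<i_r}\mathbf 1[y_{i_1}\cdots y_{i_r}=\pi]\,(-q/p)^{i_r-i_1-r+1}.$$
For a trace $y$ of $x$ and any bounded $\psi$, it follows that
$$\mathbb E\sum_i\psi(i)E_i^\pi(y)=\sum_t\mathbf 1[\pi\text{ starts at position }t\text{ of }x]\;\mathbb E\,\psi(R(t-1)+1).\tag{2.2}$$

### 2.2 Periods

Given $A\ge1$, call a word of length $2A+1$ *aperiodic* if it has no period at most $A$. Two occurrences of such a word start more than $A$ positions apart.

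**Lemma 2.1.** *If $|v|=2A$, at least one of $v0,v1$ is aperiodic. A word of length at least $2A+1$ with no aperiodic factor agrees with a bi-infinite word of period at most $A$.*

*Proof.* If $v0$ and $v1$ had periods $P,P'\le A$, both last letters would equal $v_{2A+1-P-P'}$. Hence, in a word without aperiodic factors, any $2A$ consecutive letters determine the next. The word must therefore agree with the periodic extension of its first $2A+1$ letters. ∎

## 3 Hiding the first break in an alternating word

Assume $q\le1/2$. Fix an integer $k\ge1$ and $0<\varepsilon\le1/2$, and put
$$\ell=\lceil2^{14}k^3/q\rceil,\qquad\Lambda=\lceil128\ell k^2/\varepsilon\rceil,\qquad N=\lceil30\Lambda^2/(kq^2)\rceil.$$
Then $N\le Ck^9/(\varepsilon^2q^4)$. Let $T$ be the word $01$ and $S$ the word $1$. In algebraic expressions, the scalar $1$ denotes the empty word. Define
$$[\![\nu]\!]=\|\operatorname{Del}(T^N\nu)\|.$$
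We have $[\![\nu\nu']\!]\le[\![\nu]\!]\,\|\nu'\|$ and $[\![\nu]\!]\le\|\operatorname{Del}\nu\|\le\|\nu\|$.

We use Markov's inequality: on an interval of length $\lambda$, a real polynomial of degree less than $k$ satisfies $\max|Q'|\le(2k^2/\lambda)\max|Q|$. We also use the following form of Hahn–Banach. A linear functional on these polynomials that is bounded by $M\max_X|Q|$, with $X$ compact, is represented by a signed measure on $X$ of norm at most $M$.

### 3.1 Invisible shifts

**Lemma 3.1.** *If $h$ has degree at most $\Lambda$ and is divisible by $(1-z)^k$, then $[\![h(T)]\!]\le2^{-k}\|h\|$.*

*Proof.* Put $\alpha=q^2$. Then $\operatorname{Del}T=\alpha+(1-\alpha)W$ for a probability measure $W$. Hence $[\![(1-T)^k]\!]\le\|f\|$, where
$$f(z)=(\alpha+(1-\alpha)z)^N\big((1-\alpha)(1-z)\big)^k.$$
Take independent Bernoulli$(1-\alpha)$ variables $\xi_1,\dots,\xi_{N+k}$. Set $\chi_i=(1-\alpha)/\alpha$ if $\xi_i=0$, and $\chi_i=-1$ otherwise. These variables have mean zero and variance at most $1/\alpha$, and
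$$f(z)=\mathbb E\big[\chi_1\cdots\chi_k\,z^{\sum\xi_i}\big].$$
By symmetry we may replace $\chi_1\cdots\chi_k$ by the average of all $\binom{N+k}{k}$ products of $k$ distinct $\chi_i$. These products are orthogonal, so
$$\|f\|\le\alpha^{-k/2}\binom{N+k}{k}^{-1/2}\le\Big(\frac{k}{q^2N}\Big)^{k/2}.$$
Expanding $(1-z)^{-k}$ shows that $h/(1-z)^k$ has norm at most $\binom\Lambda k\|h\|$. The product of the two bounds is at most $\big(e\Lambda/(q\sqrt{kN})\big)^k\|h\|\le2^{-k}\|h\|$. ∎

### 3.2 Invisible breaks

**Lemma 3.2.** *There are signed measures $A_0,\dots,A_{\ell-1}$, supported on words of length at most $2\ell$ that begin with $1$, such that*
$$\sum_i\|A_i\|\le4,\qquad\Big\|\operatorname{Del}\Big(T^\ell-\sum_iT^iA_i\Big)\Big\|\le8\cdot2^{-k}.$$

*Proof.* Let $X(s)=((1-s)T+sS)^\ell$. The channel maps one factor to
$$\big((q+ps)+p(1-s)[0]\big)\operatorname{Del}S,$$
where $[0]$ is the word $0$. For complex $|s|\le q/2$, the norm of this measure is at most
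$$|q+ps|+p|1-s|\le1+2|s|^2/q.$$
Here we used $|v|\le\operatorname{Re}v+(\operatorname{Im}v)^2/(2\operatorname{Re}v)$ for $\operatorname{Re}v>0$.

Put $\rho=\sqrt{kq/\ell}\le q/2$. On $|s|=\rho$ we get $\|\operatorname{Del}X(s)\|\le e^{2k}$. By Cauchy's estimate, $\operatorname{Del}X(s)$ is within $2\cdot2^{-k}$ of its Taylor polynomial of degree less than $k$ throughout $[0,\rho/16]$.

Let $s_0=\rho/(64k^2)$. Markov's inequality gives $|Q(0)|\le2\max_{[s_0,\rho/16]}|Q|$ when $\deg Q<k$. Choose a signed measure $\varpi$ on this interval, of norm at most two, that represents evaluation at zero. Then $Y=\int X(s)\,d\varpi(s)$ satisfies
$$\|\operatorname{Del}(T^\ell-Y)\|\le4\cdot2^{-k}.$$
Since $\ell s_0\ge2$, the coefficient $\alpha'=\int(1-s)^\ell\,d\varpi$ of $T^\ell$ in $Y$ has magnitude less than $1/2$. The measure $(Y-\alpha'T^\ell)/(1-\alpha')$ has norm at most four and approximates $T^\ell$ as required. Each of its words contains a factor $S$ from the product defining $X$. Grouping by the first such factor gives the $A_i$. ∎

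### 3.3 From signed measures to distributions

**Proposition 3.3.** *There are probability measures $\nu_0,\nu_1$ on words of length at most $N$ such that $\nu_b$ is supported on $b*$, each has an atom of mass at least $1-\varepsilon$, and $[\![\nu_0-\nu_1]\!]\le C2^{-k}$.*

*Proof.* Write $\nu\approx\nu'$ when $[\![\nu-\nu']\!]\le C2^{-k}$. This relation survives right multiplication by a measure of bounded norm.

Suppose $\deg Q<k$ and $|Q|\le1$ at the integers of $[\ell,\Lambda]$. Every point of $[0,\Lambda]$ is within $\ell$ of such an integer. Markov's inequality first gives $\max_{[0,\Lambda]}|Q|\le2$, and then
$$|Q(i)-Q(0)|\le4\ell k^2/\Lambda\le\varepsilon/32\qquad(0\le i\le\ell).$$
By duality, there are polynomials $c_i$ of degree at most $\Lambda-\ell$, with $\|c_i\|\le\varepsilon/32$, such that $(1-z)^k$ divides $z^i-1-z^\ell c_i(z)$. Lemma 3.1 yields
$$T^i\approx1+T^\ell c_i(T).\tag{3.1}$$

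Substitute this into Lemma 3.2. With $A=\sum_iA_i$ and $G=\sum_ic_i(T)A_i$, we obtain $T^\ell(1-G)\approx A$ and $\|G\|\le1/2$. Multiplication on the right by $\sum_{j<k}G^j$ gives
$$T^\ell\approx B:=A\sum_{j<k}G^j,\qquad\|B\|\le8.$$
Now apply (3.1) with $i=1$:
$$T\approx1+H,\qquad H=Bc_1(T),\qquad\|H\|\le\varepsilon/4.$$
Every word in the support of $H$ begins with $1$.

Let $|H|$ be the coefficientwise absolute value, and put $U_r=\sum_{j\le r}|H|^jS$. Since $U_k=S+|H|U_{k-1}$ and $\|U_k-U_{k-1}\|\le2^{-k}$,
$$TU_k\approx(1+H)U_k\approx S+(|H|+H)U_{k-1}.$$
The two outer measures are nonnegative. The first is supported on $0*$ and the second on $1*$. Each has an atom of mass at least one and total mass at most $1+\varepsilon$. Their masses differ by at most $C2^{-k}$, because the channel preserves mass. Normalizing gives $\nu_0,\nu_1$. All their words have length at most $2k^2\Lambda+3\le N$. ∎

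### 3.4 Equalizing the lengths

**Lemma 3.4.** *Let $q\le1/2$, and let $\nu$ be a signed measure on words of length at most $M/5$. Let $\nu^\sharp$ be obtained by padding each word on the right with zeros to length $M$. Then*
$$\|\operatorname{Del}_q\nu^\sharp\|\le(M+1)\|\operatorname{Del}_{q/2}\nu\|.$$

*Proof.* Reveal the number of retained padding zeros, which can only increase the norm. The generating function in this number is
$$\sum_x\nu(x)\zeta^{M-|x|}\operatorname{Del}_qx,\qquad\zeta=q+p\xi.$$
By Cauchy's estimate for its $M+1$ coefficients, it suffices to bound its norm by $\|\operatorname{Del}_{q/2}\nu\|$ on $|\xi|=1$.

Put $q'=q/2$ and $p'=1-q'$. The generating function is the image of $\operatorname{Del}_{q'}\nu$ under the following linear map. Multiply a word $y$ by $\zeta^{M-|y|}$, then delete each letter with weight $(q-q'\zeta)/p'$ or keep it with weight $p/p'$.

With $t=1-\operatorname{Re}\xi$, we have $|\zeta|\le e^{-qt/2}$ and $|2-\zeta|\le1+2t$. The two weights therefore have absolute sum at most $1+2qt$. Since $M-|y|\ge4|y|$, the map has norm at most one. ∎

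*Proof of Theorem 1.2.* Further deletions cannot increase the distance, so we may assume $q\le1/2$. Apply Proposition 3.3 at deletion probability $q/2$, with the largest $k$ for which $2N+1\le n$. Then $k\ge c(\varepsilon^2q^4n)^{1/9}$. If no such $k$ exists, the asserted bound is trivial.

Prepend $u=0^{n-1-2N}(01)^N$ to $\nu_0$ and $\nu_1$. The resulting words have length at most $2n$. Lemma 3.4, with $M=10n$, completes the proof. ∎

## 4 Aligning a trace with a known prefix

In this section and the next, $n$ is large, $K=\lceil20\log n\rceil$, and $m$ is an integer with
$$\max\{\sqrt n,K^2qn\}\le m\le n,\qquad q^4m\le(\log n)^{-20}.\tag{4.1}$$
The parameter $m$ will bound the lengths of alternating factors. Set
$$\sigma=1+q\sqrt m,\quad L=\lceil\sqrt m\rceil,\quad w=\lceil K^6\sigma\rceil,\quad a=4Kw,\quad h=C_0(\sqrt{qnK}+K).$$
These choices give $qKa=o(1)$ and $a+h=o(L)$. Aperiodicity will refer to $A=2a$.

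For a large absolute $C_0$, Bernstein's inequality shows that, with probability $1-O(n^{-15})$,
$$|R(j)-pj|\le h/2\quad(j\le3n),\qquad D(I)\le K^2\sigma\quad(I\subset[1,3n],\ |I|\le30L).\tag{4.2}$$
We call an event *likely* if it fails with probability $O(n^{-10})$.

### 4.1 Counting deletions in a periodic region

For a bi-infinite periodic word $v$, let $V(y)$ be the least number of letters skipped in an embedding of $y$ as a subsequence of $v$.

**Lemma 4.1.** *Let $I=(j,j']\subset[1,2n]$ have length greater than $10L$. Suppose the source agrees on $(j+L,j']$ with a bi-infinite word $v$ of least period $P\in[2,2a]$. If $P=2$, suppose also that $|I|\le3m$. Let $y$ be the part of the trace with ranks between $p(j+2L)$ and $p(j'-L)$. With probability $1-O(n^{-15})$, the quantity $D(I)-V(y)$ is within $w/2$ of a deterministic number.*

*Proof.* Assume (4.2). Then $y$ comes from an interval $[\alpha,\beta]$ inside the periodic region, and $D(I)-D([\alpha,\beta])\le2K^2\sigma$.

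Embed $y$ greedily in $v$, starting just after position $\alpha-1-\lambda_0$, where $0\le\lambda_0<P$. After input position $t$ has been processed, let the *lag* be $t$ minus the position reached by the embedding. A deletion raises the lag by one. A retained symbol cannot raise it, and cannot move it below a multiple of $P$ that it has reached. If the lag is not a multiple of $P$, any $P$ consecutive retained symbols lower it, because $P$ is the least period.

Writing $\lambda(\lambda_0)$ for the final lag and counting skipped letters gives
$$D([\alpha,\beta])-V(y)=\max_{0\le\lambda_0<P}\big(\lambda(\lambda_0)-\lambda_0\big).\tag{4.3}$$

Put consecutive deletions in the same cluster when their distance is at most $KP$. Since $qKP=o(1)$, every cluster meeting $I$ has fewer than $K$ members, except with probability $O(n^{-15})$. Assume this event as well.

We claim that (4.3) lies between $\lambda(0)$ and $\lambda(0)+K$. Until the lag first reaches $P$, it returns to at most $\lambda_0$ between clusters, so it stays below $\lambda_0+K$. If it does reach $P$, then $P-\lambda_0<K$. Monotonicity of greedy embedding then gives $\lambda(\lambda_0)\le\lambda(P)=\lambda(0)+P$. Both cases prove the claim.

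When $\lambda_0=0$, the lag returns to a multiple of $P$ between clusters. Each complete cluster therefore adds a multiple of $P$ determined by that cluster alone. This increment is at most the size of the cluster. If a cluster with fewer than $K$ members begins at $t$, let $Z_t$ be its increment, computed in $v$. Otherwise put $Z_t=0$. Accounting for the two ends of the interval, we obtain
$$D(I)-V(y)=\sum_{t\in I}Z_t+O(K^2\sigma).$$

If $P\ge K$, all $Z_t$ vanish. If $P<K$, then $0\le Z_t\le K$, and $Z_t$ depends only on marks within distance $K^3$ of $t$. A nonzero value requires at least $P$ deletions in the cluster. Thus $\Pr[Z_t\ne0]$ is at most $K^2q^2$ for $P=2$, and at most $K^4q^3$ for $P\ge3$. In either case, (4.1) gives
$$\sum_{t\in I}\mathbb EZ_t^2\le CK^4q^2m.$$
Split the sum into $3K^3$ residue classes, each with independent terms. Bernstein's inequality in each class shows that the total is within $CK^{11/2}\sigma$ of its mean, with the required probability. This is $o(w)$. ∎

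### 4.2 Keeping the accumulated error small

**Lemma 4.2.** *Let $20L\le|u|\le2n$. Suppose the constant runs of $u$ have length at most $2L$, and its alternating factors have length at most $2m$. Put $j_*=|u|-10L$. Given $u$ and the first $\lfloor p(j_*+L)\rfloor$ symbols of its trace, a randomized polynomial-time procedure returns an integer $\widehat R$ for which $|\widehat R-R(j_*)|\le a/3$ is likely.*

*Proof.* Call $j$ an *anchor* if $u_{j+1}\cdots u_{j+4a+1}$ is aperiodic. Start with $j_0=0$. Let $j_{i+1}$ be the first anchor at least $j_i+L$, or $j_*$ if there is none below $j_*$.

We first estimate the deletions in $I_i=(j_i,j_{i+1}]$. If $|I_i|\le10L$, use the estimate zero. Otherwise Lemma 2.1 and the hypotheses on $u$ make Lemma 4.1 applicable. Simulate one independent trace of $u$, and add its value of $D(I_i)-V$ to the observed value of $V$. It is likely that all these estimates have error at most $w$.

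Starting from $\widehat R_0=0$, predict $R(j_{i+1})$ by adding $|I_i|$ to $\widehat R_i$ and subtracting the estimated deletions. If $j_{i+1}<j_*$, search the trace for its anchor word at offsets within $a$ of the prediction. There is at most one match. If a match exists, move the prediction towards it by at most $2w$, stopping on reaching it. Call the result $\widehat R_{i+1}$.

Let $e_i=|\widehat R_i-R(j_i)|$, and suppose $e_i\le Kw$. If the next anchor word suffers no deletion, its true copy is the match, and $e_{i+1}\le\max(0,e_i-w)$. In any case $e_{i+1}\le e_i+3w$.

Set $\xi_i=-1$ if the $i$th anchor word is intact, and $\xi_i=3$ otherwise. The anchor words are disjoint, so these variables are independent. Also
$$\mathbb Ee^{\xi_i}\le e^{-1}+5e^3qa\le1.$$
A union bound makes it likely that every sum of consecutive $\xi_i$ is at most $K$. Induction then gives $e_i\le Kw$ at every anchor. The final error is at most $(K+1)w\le a/3$. On these events, the procedure uses only the permitted part of the trace. ∎

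## 5 Tests for the next bit

**Proposition 5.1.** *Assume (4.1), and put $\gamma=1/(4\max\{a,h\})$. Let $|u|<n$, and suppose $u$ has no alternating factor of length $m$. There are a bit $b$, a number $\theta_u$, and a randomized statistic $\Phi_u$ with $|\Phi_u|\le4$ such that*
$$|\mathbb E_x\Phi_u-\theta_u|\le n^{-5}\quad(x\in ub*),\qquad\mathbb E_x\Phi_u\le\theta_u-\gamma\quad(x\in u(1-b)*).$$
*Here $\mathbb E_x$ averages over a trace of $x$ and the internal randomness. The bit and the statistic can be computed with polynomially many arithmetic operations and coin tosses.*

We take $\theta_u=\mathbb E_{ub}\Phi_u$, and prove the proposition in two cases.

### 5.1 Prefixes without a long run

Suppose $u$ has no constant run of length $L$. Prepend $(0011)^{5L}$ and rename the result $u$, so that Lemma 4.2 applies. Put $d=|u|+1$.

By Lemma 2.1, choose $b$ so that the last $4a+1$ letters of $ub$ form an aperiodic word $\pi$. It starts at $t_0=d-4a$. Define
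$$i_0=\widehat R+t_0-j_*,\qquad\psi(i)=\frac{a-i}{2a}\,\mathbf 1[|i|\le a],\qquad\Phi_u(y)=\sum_i\psi(i-i_0)E_i^\pi(y).$$
The sum can be evaluated by dynamic programming.

To bound it, consider tuples that skip exactly $r$ ranks. The skipped set lies in a fixed interval of $6a+1+r$ ranks. Once that set is removed, aperiodicity permits at most one starting rank. Consequently
$$|\Phi_u|\le p^{-4a-1}\sum_{r\ge0}\binom{6a+1+r}{r}(q/p)^r\le(1-2q)^{-6a-2}\le2.$$

Condition on the first $j_*+2L$ marks and on the internal randomness. It is likely that they satisfy (4.2) on this range and determine a successful value of $\widehat R$. The remaining event changes the expectation by $O(n^{-10})$. On the likely event, all ranks in the support of $\psi(\cdot-i_0)$ come from later input positions. By (2.2), the conditional expectation is
$$\sum_{t>j_*+2L}\mathbf 1[\pi\text{ starts at }t]\,\omega_t,\qquad\omega_t=\mathbb E\,\psi(R(t-1)+1-i_0).$$
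The weights $\omega_t$ do not depend on the suffix.

It is likely that $R(t-1)+1-i_0$ is within $a/2$ of $t-t_0$ for all these $t\le d+L$. At most $2a+1$ retained positions can have ranks in the support of the weight. Since $R$ is nondecreasing, we get
$$\sum_{|t-t_0|>2a}\omega_t=O(an^{-10}).$$
Also $\omega_{t_0}\ge1/5$. Retaining position $t_0$ raises all later ranks by one, so
$$\omega_t\le\omega_{t_0}-\frac p{2a}+O(n^{-10})\qquad(t_0<t\le t_0+2a).$$

If $x\in ub*$, the only occurrence of $\pi$ starting within $2a$ of $t_0$ starts at $t_0$. Now let $x\in u(1-b)*$. There is no occurrence at $t_0$. There is none starting in $[t_0-2a,t_0)$, since it would also occur in $ub$. There is at most one starting in $(t_0,t_0+2a]$. The required bounds follow, with a gap of at least $1/(3a)$.

### 5.2 Crossing the last long run

Otherwise, take the last maximal constant run of length at least $L$. By symmetry it consists of zeros. Let it end at position $r_0$. It is likely that trace rank $J_0=\lfloor p(r_0-L/2)\rfloor$ comes from this run. Conditional on its input position, the remaining trace is a fresh trace of the remaining input.

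Let $i_1<i_2<\cdots$ be the ranks of the ones after $J_0$. Give $i_r$ the weight $p^{-1}(-q/p)^{r-1}$. These weights have absolute sum at most $(1-2q)^{-1}$. By (2.1), any earlier input one annihilates the expectation. Only the first input one after the run contributes.

If $r_0<|u|$, that one lies in the known prefix. The part of $u$ after it has no long run, so Section 5.1 supplies a statistic $\Theta$ for it. Use
$$\Phi_u(y)=\sum_rp^{-1}(-q/p)^{r-1}\Theta(y_{>i_r}).$$
Its expectation is within $O(n^{-10})$ of that of $\Theta$ on the corresponding source suffix.

If $r_0=|u|=d-1$, take $b=1$. Replace $\Theta(y_{>i_r})$ by $\psi_*(i_r-r)$, where
$$\psi_*(i)=\min\Big\{1,\max\Big\{0,\frac{pd+h-i}{2h}\Big\}\Big\}.$$
The quantity $i_r-r$ does not count the intervening ones, so the same cancellation applies. Up to $O(n^{-10})$, the expectation is $\mathbb E\psi_*(R(t-1))$, where $t$ is the position of the first one after the run. It is zero if there is no such one. By (4.2), changing $t=d$ to any $t>d$, or removing that one altogether, lowers this value by at least $1/(3h)$. This proves Proposition 5.1. ∎

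## 6 Crossing a long alternating factor

Assume now that $n^{-1/4}(\log n)^{-5}<q\le n^{-1/5}(\log n)^{-5}$. Then $m=\lceil K^2qn\rceil$ satisfies (4.1). Put
$$k=\lceil(q^4n)^{1/9}\rceil,\quad\beta=q/k^2,\quad s=10q/k^3,\quad\omega=q/k^4,\quad\eta=4q\omega^2+1/n.$$
We will use
$$k\le n^{1/45},\quad\beta m\ge n^{2/5},\quad\eta=o(s),\quad q^2\omega^2n\le k,\quad\eta m\le CkK^2.\tag{6.1}$$

**Proposition 6.1.** *If $|u|<n$ and $\mu_b$ is a finitely supported distribution on $ub*$ for $b=0,1$, then*
$$\delta:=\|\operatorname{Del}(\mu_1-\mu_0)\|\ge\exp(-CkK^2).$$

If $u$ has no alternating factor of length $m$, Proposition 5.1 already proves this. Otherwise prepend $00$ to $u$, and put $d=|u|+1$. Let the last maximal alternating factor of length at least $m$ occupy positions $f,\dots,g-1$.

Call $j$ a *defect* of $x$ if $x_j=x_{j-1}$. Thus $f$ is a defect, and there is none strictly between $f$ and $g$. Write $\Delta$ for the difference of expectations under $\mu_1$ and $\mu_0$.

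If $g<d$, then $g$ is a defect. In that case let $\Theta$ be the test from Proposition 5.1 for the part of $u$ after $g$, averaged over its internal randomness. If $g=d$, let $\Theta=1$. Write $\vartheta_j(x)$ for the expectation of $\Theta$ on a trace of $x_{>j}$.

### 6.1 A bounded feature for the next defect

Let $c_0>0$ be a small absolute constant. There is a complex measure on the arc $\{e^{i\varphi}:|\varphi|\le c_0/k\}$, of norm at most $e^{CkK}$, whose moments satisfy
$$|Q(r)-\mathbf 1[r=0]|\le e^{-K}\qquad(r\ge0).\tag{6.2}$$
Indeed, take the outer function $\Omega$ with boundary modulus $e^{K(\pi k/c_0-1)}$ on the arc and $e^{-K}$ elsewhere. Then $\Omega(0)=1$. Restricting $\Omega(e^{i\varphi})\,d\varphi/2\pi$ to the arc proves (6.2).

We choose a window length from the negative binomial law
$$W(r)=\binom{r+kK}{kK}\beta^{kK+1}(1-\beta)^r.$$
Chernoff bounds give
$$\sum_{r<K/s}W(r)\le e^{-K},\qquad\sum_{r\ge m/5}W(r)\le e^{-c\beta m}.\tag{6.3}$$
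Cauchy's formula for the derivative of order $kK$ of $v^{r+kK}$ shows that $W(r)$ is the $r$th moment of a measure on the circle $|v-(1-\beta)|=\beta/2$. This measure has norm at most $2^{kK}$.

Define
$$F_j(x)=\mathbf 1[j\text{ is a defect}]\,\vartheta_j(x)\sum_{i=1}^{j-1}W(j-1-i)\,Q\big(\#\{\text{defects in }(i,j-1]\}\big),$$
with $F_j=0$ beyond the end of $x$. Then $|F_j|\le8$. Put
$$\mathcal F(z)=\sum_{j\ge g}\Delta[F_j]z^{j-g}.$$

**Lemma 6.2.** *We have $|\mathcal F(e^{-\eta-s})|\ge1/n$.*

*Proof.* If the defect preceding $j$ is at distance $t$, the last sum in $F_j$ equals $\sum_{r<t}W(r)+O(e^{-K})$. By (6.3), the first defect at or after $g$ has $F_j=\vartheta_j+O(e^{-K})$. Every later defect up to $g+K/s$ has $F_j=O(e^{-K})$. All positions beyond $g+K/s$ contribute $O(e^{-K}/s)$ to $\mathcal F$.

If $g<d$, the main term is $\Delta[\vartheta_g]$, of magnitude at least $\gamma/2$. If $g=d$, one hypothesis has its first defect at $g$, and the other has it later or never. The main term then has magnitude at least $1-e^{-s}$. Both quantities exceed $2/n$, and the errors are $o(1/n)$. ∎

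### 6.2 Reading the feature from a trace

**Lemma 6.3.** *Let $z=e^{-\eta-i\theta}$ with $|\theta|\le\omega$. There is a statistic $\Psi_z$, bounded by $e^{CkK}$, such that $\mathbb E_x\Psi_z=\sum_jF_j(x)z^j$ for every word $x$.*

*Proof.* Using the two measures above, it suffices to treat $Q(r)=e^{i\varphi r}$ and $W(r)=v^r$ with a statistic bounded by a polynomial in $n$.

Let $\mathbf e_0,\mathbf e_1$ be the coordinate row vectors. For a row vector $\alpha=(\alpha_0,\alpha_1)$, define
$$\alpha A_b=(e^{i\varphi}\alpha_b+\alpha_{1-b})\mathbf e_b.$$
These matrices remember the last letter and multiply by $e^{i\varphi}$ at each defect. Put $\xi=(z-q)/p$ and $B_b=(zvA_b-qI)/p$. By (2.1), the required statistic is
$$p^{-2}z^2\sum_{i<j}\xi^{i-1}\,\big(\mathbf e_{y_i}B_{y_{i+1}}\cdots B_{y_{j-1}}\mathbf e_{y_j}^{\mathsf T}\big)\,\Theta(y_{>j}).\tag{6.4}$$
The choice of $\eta$ gives $|\xi|\le1-\eta/4$. It remains to bound the matrix products.

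Put $\epsilon=c_0/k$, and note that $zv=1+O(\epsilon)$. We claim that, along each product, one of the ratios $\alpha_b/(\alpha_0+\alpha_1)$ has magnitude at most $4q$ and imaginary part $O(q\epsilon)$. This holds initially. Let $\varrho$ be the ratio for the next letter $b$. Applying $B_b$ multiplies the coordinate sum by
$$\lambda=\frac{zv\,(1+(e^{i\varphi}-1)\varrho)-q}{p}=1+O(\epsilon).$$
The new ratio for $1-b$ is $-q(1-\varrho)/(p\lambda)$. This proves the claim by induction when $c_0$ and $q$ are small.

For real $t$,
$$|1+(e^{i\varphi}-1)t|^2=1-2t(1-t)(1-\cos\varphi).$$
The claim therefore gives $|1+(e^{i\varphi}-1)\varrho|\le1+Cq\epsilon^2$. Also $|z'-q|\le|z'|-q+Cq\epsilon^2$ whenever $z'=1+O(\epsilon)$. Hence, for small $c_0$,
$$|\lambda|\le|zv|+Cq\epsilon^2\le1-\beta/4.$$
Thus (6.4) is $O(1/(\eta\beta))$, as required. ∎

### 6.3 Measuring the distance between the two ends

In an alternating word, write the number of deletions between consecutive retained positions as $2r+\iota$, with $\iota\in\{0,1\}$. The bit $\iota$ is visible: it equals one exactly when the two retained symbols agree. The invisible part satisfies
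$$\mathbb Ez^{-2r}=\chi(z):=\frac{1-q^2}{1-q^2z^{-2}}.$$
For $z=e^{-\zeta}$ with $\operatorname{Re}\zeta\ge0$ and $|\zeta|$ small,
$$|\chi(z)|^{-1}\le1+Cq^2(\operatorname{Im}\zeta)^2.\tag{6.5}$$
Give each trace symbol the *step weight* $z^{1+\iota}/\chi(z)$, where $\iota$ indicates agreement with the preceding trace symbol. In an alternating region, the step weight multiplied by $z^{-\text{distance advanced}}$ has expectation exactly one.

Put $J=g-f-\lceil m/2\rceil$. For $z$ as in Lemma 6.3, define
$$\Xi_z(y)=p^{-2}\sum_{\substack{i<i'\\|i-f|\le m/10}}\mathbf 1[y_i=y_{i'}]\,(-q/p)^{i'-i-1}\,\Pi_{i'}\,\Psi_z(y_{>i'+J}).$$
Here $\Pi_{i'}$ is the product of the next $J$ step weights after rank $i'$. Terms for which the trace is too short are omitted. By (6.1) and (6.5),
$$|\Xi_z|\le|z|^Je^{CkK}.\tag{6.6}$$

To describe the expectation, continue $u_1\cdots u_f$ alternately forever. For a defect $t\le f$, consider the retained positions after $t$. Let $\Pi^{(t)}$ be the product of their step weights through the first retained position at or after $f$, and call that position $f+o_t$. For $t=f$, use $\Pi^{(f)}=1$ and $o_f=0$. Put
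$$\kappa_t=\Pr[\,|R(t-2)+1-f|\le m/10\,],\qquad\mathcal M(z)=\sum_{\text{defects }t\le f}\kappa_t\,\mathbb E[\Pi^{(t)}z^{-o_t}].$$

**Lemma 6.4.** *For $z$ as in Lemma 6.3,*
$$\Delta[\mathbb E_x\Xi_z]=z^{g-f}\mathcal M(z)\mathcal F(z)+O\big(|z|^Je^{-n^{1/3}}\big).$$

*Proof.* By (2.1), the first two selected ranks contribute only when they come from positions $t-1,t$ with $t$ a defect. That defect has weight $\kappa_t$, and the remaining trace is fresh.

We have $\kappa_t=0$ for $t<f-m/10$. A contribution from $t\ge g$ requires at least $m/2$ deletions before $g$. Since $m\ge K^2qn$, these $\kappa_t$ have total at most $e^{-cm}$.

Fix a defect $t\in[f-m/10,f]$. Let $\tau=t+J+D$ be the $J$th retained position after $t$. The variable $D$ is a sum of $J$ geometric variables. Thus $\mathbb Ee^D\le e^{Cqn}$, and
$$\mathbb E[e^{D/2};\,D>m/10]\le e^{-cm}.\tag{6.7}$$
When $D\le m/10$, we have $f\le\tau\le g-m/4$. Lemma 6.3 and the upper tail in (6.3) then show that the expected difference of $\Psi_z$ on $x_{>\tau}$ is
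$$z^{g-\tau}\mathcal F(z)+O(ne^{-c\beta m}).$$

On this event, the first $J$ step weights can be computed in the infinite alternating continuation. By (6.7), we may then drop the restriction on $D$, at a cost of $|z|^Je^{CkK-cm}$. Position $f+o_t$ is reached in at most $m/10+1\le J$ steps. Each later step has expectation one after compensation by the distance advanced. Therefore
$$\mathbb E\big[(\text{product of the }J\text{ weights})\,z^{g-\tau}\big]=z^{g-f}\,\mathbb E[\Pi^{(t)}z^{-o_t}].$$
Sum over $t$. All errors have the stated size by (6.1). ∎

### 6.4 The separation bound and the decoders

*Proof of Proposition 6.1.* Consider $\mathcal H(\zeta)=\mathcal M(e^{-\zeta})\mathcal F(e^{-\zeta})$ on the closed half-disc
$$\operatorname{Re}\zeta\ge\eta,\qquad|\zeta-\eta|\le2s.$$
It is analytic in a neighborhood of this set. There (6.5) gives $|\Pi^{(t)}|\le\exp(Cq^2s^2m)\le2$, and $\mathbb E|z|^{-o_t}\le2$. Since $|\mathcal F|\le C/\eta$, we have $|\mathcal H|\le Cn^2$.

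At the real point $\zeta=\eta+s$, every term of $\mathcal M$ is nonnegative. The term $t=f$ is $\kappa_f\ge1/2$. Lemma 6.2 thus gives $|\mathcal H(\eta+s)|\ge1/(2n)$.

Seen from this point, the boundary segment $\{\eta+i\theta:|\theta|\le\omega\}$ has harmonic measure at least $c\omega/s\ge c'/k$. Subharmonicity of $\log|\mathcal H|$ shows that $|\mathcal H|\ge e^{-CkK}$ somewhere on the segment.

Throughout that segment, Lemma 6.4 and (6.6) give
$$|\mathcal H|\le e^{\eta m+CkK}\big(\delta+e^{-n^{1/3}}\big).$$
By (6.1), the two bounds force $\delta\ge\exp(-CkK^2)$. ∎

*Proof of Theorem 1.1.* For the upper bound in (a), take $m=n$. Then (4.1) holds, and Proposition 5.1 applies to every prefix of length less than $n$, with
$$\gamma^{-1}=O\big(\sqrt{qn\log n}+\log^7n\big).$$
Request $C\gamma^{-2}\log n$ traces. Given the current prefix $u$, average $\Phi_u$ over these traces and over equally many simulated traces of $ub$. Append $b$ if the first average is at least the second minus $\gamma/2$, and append $1-b$ otherwise.

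The expectation bounds hold for every permitted source, conditional on the past. The Azuma–Hoeffding inequality therefore applies to an adaptive adversary. A union bound over the $n$ true prefixes gives success probability at least $2/3$.

For the lower bound in (a), use a run-length example in the style of [2], with sources $0^{n-1}1$ and $0^n1$. Distinguishing them requires distinguishing $\operatorname{Bin}(n-1,p)$ from $\operatorname{Bin}(n,p)$. The $\chi^2$ divergence of the first from the second is $p/(qn)$, so $\Omega(qn)$ traces are needed.

For (b), draw the sources independently from either distribution in Theorem 1.2, with $\varepsilon=1/2$. The total variation distance between the two experiments is at most the number of traces times the distance for one trace. Recovery requires it to be at least $1/3$.

For (c), part (a) lets us assume that $q$ is in the range of this section. For each $u$, Proposition 6.1 separates the convex hulls of the trace laws of $u0*$ and $u1*$ by $\exp(-CkK^2)$ in $\ell^1$. Hahn–Banach supplies a statistic bounded by one whose expectations on the two classes are separated by that amount. Thresholding its empirical mean, with the same martingale and union bounds as before, recovers the prefix from $\exp(C'kK^2)$ traces. ∎
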